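# Convex hulls of bounded products with their auxiliary variables

Claude

*Autonomous unpublished manuscript*

Global optimization solvers relax a product of variables by splitting it into bilinear terms. In the recursive scheme of Ryoo and Sahinidis [16], one sets $y_1=x_1$ and introduces auxiliary variables $y_k=y_{k-1}x_k$, so that the set to be convexified is

$$R_n=\{(x_1,\dots,x_n,y_2,\dots,y_n):\ y_k=y_{k-1}x_k,\ \ \ell_i\le x_i\le u_i,\ \ \ell_{n+1}\le y_n\le u_{n+1}\}.$$

Throughout, $n\ge2$, $0\le\ell_i<u_i<\infty$, and $\bar\ell\le\ell_{n+1}<u_{n+1}\le\bar u$, where $\bar\ell=\prod_{i\le n}\ell_i$ and $\bar u=\prod_{i\le n}u_i$. A bound on $y_n$ is *nontrivial* if it lies in $(\bar\ell,\bar u)$.

Belotti, Miller and Namazifar [4] derive lifted tangent inequalities for the projection $M_n$ of $R_n$ onto $(x,y_n)$. In their experiments, however, the cuts are applied to the bilinear terms of $R_n$, one at a time. This raises a question that seems not to have been studied: what would it take to convexify $R_n$ as a whole?

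The two neighboring cases are easy. Changing a single $x_i$ moves a point of $R_n$ along a line. Hence an extreme point of $\operatorname{conv}R_n$ lies over a vertex of the box, or belongs to a slice

$$S_n(c)=\{(x,y):\ y_k=y_{k-1}x_k,\ \ \ell_i\le x_i\le u_i,\ \ y_n=c\},$$

where $c$ is a nontrivial bound. With trivial bounds, $\operatorname{conv}R_n$ is therefore a polytope. If instead the intermediate products are projected out, the hull of a slice is the intersection of the convex set $\{\prod x_i\ge c\}$ with a polytope, by the argument of [17, Lemma 6]. So $\operatorname{conv}M_n$ is second-order cone (SOC) representable for all $n$. Having both the bound and the auxiliary variables changes the picture.

**Theorem 1** *Consider any nonnegative box as above, with at least one nontrivial bound on the product.*

*(a) $\operatorname{conv}R_n$ is SOC representable if and only if $n\le3$.*

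*(b) If $n\ge9$, then $\operatorname{conv}R_n$ is not semidefinite representable, with any number of additional variables. On the unit box this also holds for $n=8$.*

Regrouping the factors only postpones the difficulty: under the same assumptions, every grouping fails to be SOC representable for $n\ge5$, and semidefinite representable for $n\ge129$ (Theorem 2).

The case $n=2$ is known. The hull is described by the McCormick inequalities [13] and lifted tangent inequalities [4], and Anstreicher, Burer and Park [1] give SOC descriptions. Other exponents are treated in [3, 14]. Santana and Dey [17] prove SOC representability for any single quadratic equation over a polytope. For several products, exact hulls are known for bilinear inequalities with a common variable [15] and for some sparse box-constrained quadratic programs [8, 12]. The obstructions we use were developed for cones of polynomials and matrices by Fawzi [9], Averkov [2], and, following Scheiderer [18], by Bodirsky, Kummer and Thom [6]. Our main step is to find such cones as limits of the valid inequalities of $R_n$.

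## 1. Representations and Factorizations

A convex set is *$d$-representable* if it is a projection of a set defined by finitely many linear matrix inequalities of size at most $d$. SOC representable means 2-representable, and semidefinite representable means $d$-representable for some $d$. The property is preserved by affine maps, intersections, and convex hulls of finite unions of compact sets [5].

A function $K:\mathcal A\times\mathcal B\to\mathbb R_+$ is *$(d,m)$-factorable* if

$$K(a,b)=\sum_{j=1}^m\langle U_j(a),V_j(b)\rangle$$

with positive semidefinite $d\times d$ matrices $U_j(a),V_j(b)$. It is *$d$-factorable* if this holds for some $m$. We apply these terms to a family of nonnegative functions through the map $(f,b)\mapsto f(b)$. Let $C$ be a finite-dimensional closed convex cone of nonnegative functions. We use three standard facts, due to Gouveia, Parrilo and Thomas [11] (see also [2]).

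- If $C$ is $d$-representable, then it is $d$-factorable.
- The converse holds if $C$ consists of all nonnegative functions in some polyhedral cone. Indeed, $C$ is then the set of functions $\sum_j\langle U_j,V_j(\cdot)\rangle$, $U_j\succeq0$, in that cone.
- The convex hull of a compact set is $d$-representable if and only if its cone of valid inequalities is.

Factorizations survive limits. This is the lower semicontinuity of psd rank [10, Section 2.4], which rests on a rescaling idea from [7]. We need it for infinite matrices.

**Lemma 1** *Suppose that $\sup_aK(a,b)<\infty$ for each $b$, and that every finite submatrix of $K$ is a limit of $(d,m)$-factorable matrices. Then $K$ is $(d,m)$-factorable.*

*Proof.* Take a factorization of a finite matrix $K'$. For each $j$, restrict to the span of the ranges of the $U_j(a)$. Choose $\bar U\in\operatorname{conv}\{U_j(a)\}$ of maximum determinant, and change basis so that $\bar U=I$. Optimality gives $\operatorname{tr}U_j(a)\le d$, and also $\operatorname{tr}V_j(b)=\langle\bar U,V_j(b)\rangle\le\max_aK'(a,b)$.

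Passing to limits, each finite submatrix of $K$ has a factorization with $\operatorname{tr}U_j(a)\le d$ and $\operatorname{tr}V_j(b)\le\sup_aK(a,b)$. Tychonoff's theorem gives a factorization of $K$. ∎

## 2. The Convex Hull of $R_3$

It suffices to treat the slices $S_3(c)$. In logarithmic coordinates, a slice is a polygon whose sides have three directions. It is thus a finite union of arbitrarily small triangles with sides in these directions. Write $y=x_1x_2$ and $s=\sqrt y$, so that $x_3=c/y$. After scaling, each triangle $\Omega$ is one of

$$\Omega^+=\{x_1,x_2\le1,\ y\ge\rho\}\quad(\tfrac12\le\rho<1),\qquad \Omega^-=\{x_1,x_2\ge1,\ y\le\rho\}\quad(\rho>1),$$

and its valid inequalities are the functions

$$F=a_1x_1+a_2x_2+\beta y+\delta/y+\gamma \tag{1}$$

that are nonnegative on $\Omega$. We cover the extreme rays of this cone by finitely many 2-factorable families. Note that a term $\phi(F)\psi(x)g_F(x)^2$ is 2-factorable if $\phi,\psi\ge0$ and $g_F$ ranges over a fixed two-dimensional space. The same holds with the roles of $F$ and $x$ exchanged.

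**Minima on the Boundary.** On each side of $\Omega$, $F$ is a univariate quadratic divided by its variable. So the functions (1) that are nonnegative on $\partial\Omega$ form an SOC representable cone. Consequently, if every member of a closed SOC representable cone attains its minimum on $\partial\Omega$, then the valid members of that cone are 2-factorable.

This applies to each of the half-spaces $a_1\le0$, $a_2\le0$ and $\delta\le0$. In the first two, $F$ is monotone or concave in $x_1$ for fixed $y$. In the third, it is concave in $x_2$ for fixed $x_1$. We may thus assume $a_1,a_2,\delta>0$.

For $\Omega^+$, the argument also applies to the cone

$$a_1,a_2,\delta\ge0,\qquad \sqrt{a_1a_2/\rho}+\beta\ge\delta/\rho^2. \tag{2}$$

Indeed, an interior minimizer would lie on the ray $a_1x_1=a_2x_2$, along which $dF/dy=\sqrt{a_1a_2/y}+\beta-\delta/y^2$. This derivative is strictly concave in $y^{-1/2}$ and nonnegative at $y=\rho$. So it is positive just below any zero $y>\rho$, and that zero is not a local minimum.

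**Stationary Zeros.** Suppose that $F$ and $\nabla F$ vanish at $(p,q)\in\Omega$. Then $F$ is a positive multiple of

$$F_\theta=\theta\,(y-pq)^2/y-(x_1-p)(x_2-q).$$

The three vertices account for finitely many extreme rays. At any other point the Hessian must be positive semidefinite, which gives $\theta\ge\frac14$.

On $\Omega^-$, put $s^\star=\sqrt{pq}$ and $\psi(s)=\theta(1+s^\star/s)^2-1$. Then

$$F_\theta=(\sqrt{qx_1}-\sqrt{px_2})^2+(s-s^\star)^2\psi(s).$$

We have $\psi(\sqrt\rho)\ge0$. If $pq=\rho$, this follows from $\theta\ge\frac14$. Otherwise, evaluate $F_\theta$ where the ray through $(p,q)$ meets $y=\rho$. Hence $\psi$ is a nonnegative combination of $1$, $1/s-1/\sqrt\rho$ and $1/s^2-1/\rho$, and the family is 2-factorable.

On $\Omega^+$, assume $p\ge q$ by symmetry. Put $P=p/(1-p)\le\infty$ and $Q=q/(1-q)$, both at least $1$. It suffices to factor $F_{\theta_0}$ for some $\theta_0\le\theta$, since the difference is a nonnegative multiple of $(y-pq)^2/y$.

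If $P\ge Q+1$, take $\theta_0=1/(4p)$. Expanding verifies that

$$F_{\theta_0}=\frac{p(1-x_1)(x_2-q)^2}{x_2}+\frac{\big(pq(2x_1-1)-(2p-1)y\big)^2}{4py},$$

which is 2-factorable. For $p<1$, this function vanishes at $(1,pq/(2p-1))\in\Omega^+$, where $y\ne pq$, so $\theta\ge\theta_0$. For $p=1$ we know this already.

If $P<Q+1$, choose $\theta_0$ so that $F_{\theta_0}(1,1)=0$. Again $\theta\ge\theta_0$. Define

$$b_1=\frac{(x_1-p)(1-x_2)}{1-p},\qquad b_2=\frac{(x_2-q)(1-x_1)}{1-q},\qquad \kappa=\frac{1-P^2-Q^2}{2PQ}.$$

Here $|\kappa|\le1$, because $|P-Q|\le1\le P+Q$. On each coordinate axis, $b_1^2+2\kappa b_1b_2+b_2^2$ is a convex quadratic that equals $1$ at $0$ and at $1$. Hence there are $\lambda_1,\lambda_2\ge0$ such that

$$W=\tfrac{1+\kappa}2(b_1+b_2)^2+\tfrac{1-\kappa}2(b_1-b_2)^2+\lambda_1x_1(1-x_1)(x_2-q)^2+\lambda_2x_2(1-x_2)(x_1-p)^2$$

equals $1$ on both axes. As $W$ has degree at most two in each variable, $W/y$ has the form (1). It has a stationary zero at $(p,q)$ and vanishes at $(1,1)$, so it is a positive multiple of $F_{\theta_0}$. Finally, $b_1\pm b_2$ lies in the span of $(1-x_2)\pm(1-x_1)$ and $(1-x_1)(1-x_2)$. So this family is 2-factorable too.

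**Two Zeros on the Boundary.** It remains to treat an extreme $F$ that has zeros but no stationary ones. All its zeros lie on $\partial\Omega$, at most one on each side by strict convexity. Near each zero, $F$ dominates a positive multiple of the slack of a bound active there. If there were only one zero, a small multiple of that slack could be subtracted, contradicting extremality. So there are at least two. Assume $a_1\le a_2$ by symmetry. Then all zeros satisfy $x_1\ge x_2$, as one sees by exchanging the coordinates.

On $\Omega^+$, the zeros lie on the sides $x_1=1$ and $y=\rho$, so one is in the relative interior of the latter. There $a_1x_1=a_2x_2$ and $dF/dy\ge0$ along the ray, so $F$ satisfies (2).

On $\Omega^-$, one zero lies on $x_2=1$ and the other in the relative interior of $y=\rho$. At the first zero, $\partial F/\partial x_1=0$. Otherwise that zero would be $(1,1)$, both partial derivatives would be positive there, and a small multiple of $(y-1)(\rho-y)/y$ could be subtracted from $F$.

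Now rescale $x_1$ so that the side $y=\rho$ becomes $y=1$, and call the zeros $(p,1)$ and $(\tau,1/\tau)$, with $p,\tau<1$. Normalizing $F$, the tangency conditions give

$$F=\frac{(y-p)^2}{(1-p)^2\,y}+\frac{(x_2-1)(\tau^2-x_1)}{(1-\tau)^2}, \tag{3}$$

and $\partial F/\partial x_2\ge0$ at $(p,1)$ gives $p\le\tau^2$.

Conversely, (3) is valid whenever $0<p\le\tau^2<1$. This is clear where $x_1\le\tau^2$. Elsewhere $\tau^2<y\le1$, so the first term is at least its value for $p=\tau^2$, which is at least $(s-\tau)^2/(1-\tau)^2$. Moreover, $(x_2-1)(x_1-\tau^2)\le(s-\tau)^2$.

Put $P=p/(1-p)$, $T=\tau/(1-\tau)$ and $H=T^2/(1+2T)$. The condition $p\le\tau^2$ becomes $P\le H$, and

$$F(x)=\frac{(y-P(1-y))^2}{y}+(x_2-1)\big((1-x_1)T^2-2x_1T-x_1\big).$$

As functions of $H$, $T=H+\sqrt{H^2+H}$ is concave and $T^2=H+2H^2+2\sqrt{H^4+H^3}$ is convex. For fixed $x$, therefore, $F(x)$ is a separable convex function of $(P,H)$ that is nonnegative on $0<P\le H$. Lagrangian duality gives

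$$F(x)=\omega_x\,(H-P)+\varphi_x(P)+\frac{\chi_x(T)}{1+2T},$$

where $\omega_x\ge0$, and $\varphi_x,\chi_x$ are polynomials of degree at most three that are nonnegative on $\mathbb R_+$. Such a polynomial in $T$ has the form $\sigma_0+T\sigma_1$, with nonnegative quadratics $\sigma_0,\sigma_1$. So the family (3) is 2-factorable. We have proved the following.

**Lemma 2** *$\operatorname{conv}R_3$ is SOC representable.*

## 3. The Convex Hull of $R_n$

Fix $c\in(\bar\ell,\bar u)$, and put $r=\lfloor(n-1)/2\rfloor$ and $k=\lfloor n/2\rfloor$. We group the factors into pairs $(x_{2i},x_{2i+1})$, $i\le r$. The factor $x_1$ is left over, and so is $x_n$ if $n$ is even. Each pair, and a leftover $x_n$, will simulate one variable of a tridiagonal quadratic program.

**Base Points.** A *base point* is a point $x^\star$ of the slice with $\ell_1<x_1^\star<u_1$ and

$$x^\star_{2i}=u_{2i}\quad\text{or}\quad x^\star_{2i+1}=\ell_{2i+1}\qquad(i\le r).$$

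A pair is *two-sided* if both its factors are at their upper bounds, or both are at their lower bounds.

There is always a base point in which at most one pair is not two-sided. Choose $x_1^\star\in(\ell_1,u_1)$ with $x_1^\star\prod_{j\ge2}\ell_j<c<x_1^\star\prod_{j\ge2}u_j$. Then raise $x_2,x_3,\dots$ in turn from their lower to their upper bounds, and stop when the product reaches $c$.

A set $O=O_1\times\dots\times O_k$ is *compatible* with $x^\star$ if:

- for $i\le r$, either $O_i=\mathbb R_-$, or $O_i=\mathbb R_+$ and pair $i$ is two-sided;
- for even $n$, $O_k$ is $\mathbb R_+$, $\mathbb R_-$ or $\mathbb R$, according as $x_n^\star$ is $u_n$, $\ell_n$ or neither.

Let $C(O)$ be the cone of all quadratics

$$f(t)=\sum_{i=1}^ka_it_i^2-\sum_{i=1}^{k-1}b_it_it_{i+1}+\sum_{i=1}^kg_it_i+g_0,\qquad b_i\ge0,$$

that are nonnegative on $O$.

**A Degenerate Tangent Inequality.** The building block is the function

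$$G(A,s)=4(A-1)\Big(1-\frac{s^2}A\Big)+\frac{(s^2-1)^2}{s^2}=\frac{4e^2}A-\frac{\sigma^3(3s+1)}{s^2}, \tag{4}$$

where $e=A-s$ and $\sigma=s-1$. Its Hessian at $(1,1)$ is singular. Its cubic term has the wrong sign for $\sigma>0$, and the bounds active at a base point will block that direction.

**Lemma 3** *Let $X=s^2/A$ and $\nu=\max\{0,\min\{\sigma,X-1\}\}$. On each compact subset of $(0,\infty)^2$ there are constants $\gamma_1,\gamma_2>0$ with*

$$G\ge\gamma_1(e^2+|\sigma|^3)-\gamma_2\nu^3.$$

*Proof.* The last expression in (4) settles the case $\sigma\le0$. It also settles the case where $\sigma>0$ and $X-1>(s^2-1)/(8s^2)$, since then $\sigma=O(\nu)$.

In the remaining case, $4(A-1)(1-X)\ge-(s^2-1)^2/(2s^2)$. Indeed, the left side is nonnegative if $X\le1$, and $A<s^2$ if $X>1$. Thus $\sigma^2=O(G)$, and (4) then gives $e^2=O(G)$. ∎

**Lemma 4** *Let $O$ be compatible with a base point. If $\operatorname{conv}S_n(c)$ is $d$-representable, then so is $C(O)$.*

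*Proof.* Take finitely many $f\in C(O)$ and finitely many $t^0\in O$. We show that the matrix $(f(t^0))$ is a limit of submatrices of the slack function $(F,x)\mapsto F(x)$ of the slice. Lemma 1, applied to the unit ball of $C(O)$, then proves the claim.

We may assume that each $t^0$ is interior to $O$. After adding $\eta(1+2\sum t_i^2-\sum t_it_{i+1})$ with small $\eta>0$, we may also assume that all $b_i>0$ and that $f\ge\eta(1+\|t\|^2)$ on $O$. Choose $L$ larger than every $|t_i^0|$, and write $O_i\cap[-L,L]=[\lambda_i,\mu_i]$.

*Scaling.* For small $\epsilon>0$ put $\epsilon_i=\epsilon^{i+1}$. Define a point $z$ by

$$z_{2i}=x^\star_{2i}\exp(-\alpha_i\epsilon_i),\qquad z_{2i+1}=x^\star_{2i+1}\exp(2\alpha_i'\epsilon_i).$$

Here $\alpha_i=\lambda_i$ if $x^\star_{2i}=\ell_{2i}$, and $\alpha'_i=\lambda_i$ if $x^\star_{2i+1}=u_{2i+1}$. In all other cases they equal $\mu_i$. Set $z_n=x_n^\star$ for even $n$, and determine $z_1$ from $\prod z_j=c$. Let

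$$X_j=x_j/z_j,\qquad \xi_i=\frac{\log X_{2i}}{\epsilon_i},\qquad \xi_i'=-\frac{\log X_{2i+1}}{2\epsilon_i}.$$

When active at $x^\star$, the bounds $u_{2i}$, $\ell_{2i+1}$, $\ell_{2i}$, $u_{2i+1}$ read, respectively,

$$\xi_i\le\mu_i,\qquad \xi_i'\le\mu_i,\qquad \xi_i\ge\lambda_i,\qquad \xi_i'\ge\lambda_i. \tag{5}$$

Every pair has one of the first two. A two-sided pair also has one of the last two.

Put $A_i=X_1\cdots X_{2i-1}$ for $i\le r+1$. For $i\le r$ put

$$s_i=\sqrt{X_1\cdots X_{2i}},\quad \sigma_i=s_i-1,\quad e_i=A_i-s_i,\quad t_i=\frac{\sigma_i}{\epsilon_i},\quad w_i=\frac{e_i^2+|\sigma_i|^3}{\epsilon\,\epsilon_i^2}.$$

Let $t_{r+1}=(A_{r+1}-1)/(\epsilon_{r+1}\sqrt{A_{r+1}})$, which is identically zero for odd $n$. All errors will be measured against

$$N=1+\sum_{i\le r+1}t_i^2+\sum_{i\le r}w_i.$$

The constants in $O(\cdot)$ are independent of $\epsilon$, and of $x$ in a fixed compact neighborhood of the slice within $\{x>0:\prod x_j=c\}$. By definition, for $i\le r$,

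$$|e_i|/\epsilon_i\le\sqrt{\epsilon N},\qquad |\sigma_i|t_i^2\le\epsilon N,\qquad \sigma_it_i=O(\sqrt{\epsilon N}). \tag{6}$$

*Affine functions.* Since $A_iX_{2i}=s_i^2$ and $s_i^2X_{2i+1}=A_{i+1}$, the following functions are affine in $(x,y)$:

$$T_i=\frac{A_i-1}{\epsilon_i},\qquad Q_i=\frac{(s_i^2-1)(1-X_{2i+1})}{4\epsilon_i^2},\qquad B_i=\frac{2(A_i-1)(1-X_{2i})}{\epsilon\,\epsilon_i^2}+\frac{2Q_i}{\epsilon}.$$

So is $Q_{r+1}:=t_{r+1}^2$, because $1/A_{r+1}=X_n$ for even $n$. By (6), $T_i=t_i+O(\sqrt{\epsilon N})$ for $i\le r$. Also $T_{r+1}=t_{r+1}+O(\epsilon_{r+1}t_{r+1}^2)$, and all $T_i$ are $O(\sqrt N)$. Therefore

$$J_i:=\frac{s_i^2-1}{2\epsilon_is_i^2}\,T_{i+1}=t_i(1+O(\sigma_i))\,T_{i+1}=t_it_{i+1}+O(\sqrt\epsilon\,N),$$

where for $i=r$ we used $\epsilon_{r+1}t_r=\epsilon\sigma_r$. Substituting $X_{2i+1}=A_{i+1}/s_i^2$, and writing $G_i=G(A_i,s_i)$, we obtain

$$Q_i=t_i^2\,\frac{(s_i+1)^2}{4s_i^2}-\frac\epsilon2J_i=t_i^2+O(\epsilon N),\qquad B_i=\frac{G_i}{2\epsilon\,\epsilon_i^2}-J_i.$$

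Set $b_r=1$ if $n$ is odd. The affine function $F_\epsilon=\sum_{i\le k}(a_iQ_i+g_iT_i)+\sum_{i\le r}b_iB_i+g_0$ then satisfies

$$F_\epsilon=f(t)+\sum_{i\le r}\frac{b_iG_i}{2\epsilon\,\epsilon_i^2}+O(\sqrt\epsilon\,N). \tag{7}$$

Expanding the logarithms and using (6) also gives

$$\xi_i=t_i+O(\sqrt{\epsilon N}),\qquad \xi_i'=t_i+O(\sqrt{\epsilon N}). \tag{8}$$

*Validity.* Let $x$ be any point of the slice. By (5) and (8), together with the bound on $x_n$ for even $n$, the vector $t$ is within $O(\sqrt{\epsilon N})$ of $O$. Hence

$$f(t)\ge\eta(1+\|t\|^2)-O(\sqrt\epsilon\,N).$$

If $\xi_i\le\mu_i$, then $X_{2i}-1\le O(\epsilon_i)$. If $\xi_i'\le\mu_i$, then $s_i^2\le A_{i+1}\exp(2\mu_i\epsilon_i)$, so $\sigma_i\le O(\epsilon_i+|A_{i+1}-1|)$. In both cases, the quantity $\nu$ of Lemma 3 for pair $i$ satisfies

$$\nu^3=O(\epsilon_i^3+\epsilon_{i+1}^2T_{i+1}^2)=O(\epsilon^2\epsilon_i^2N).$$

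Thus $G_i/(\epsilon\,\epsilon_i^2)\ge\gamma_1w_i-O(\epsilon N)$. By (7), $F_\epsilon\ge\eta'N-O(\sqrt\epsilon\,N)$ for a constant $\eta'>0$. So for small $\epsilon$, the inequality $F_\epsilon\ge0$ is valid on the whole slice.

*Test points.* Given $t^0$, define $x^\epsilon$ by $A_i=s_i=1+\epsilon_it_i^0$ for $i\le r$, and by $A_k=1+\epsilon_kt_k^0$ for even $n$. As $\epsilon\to0$, we have $x^\epsilon\to x^\star$, $t\to t^0$ and $w_i\to0$, so $N$ stays bounded.

The bounds inactive at $x^\star$ hold for small $\epsilon$. The active ones hold by (5) and (8), as $\lambda_i<t_i^0<\mu_i$, and by the sign of $t_k^0$ for a leftover $x_n$. So $x^\epsilon$ belongs to the slice. By (4), $G_i/(\epsilon\,\epsilon_i^2)=O(w_i)$. Hence (7) gives $F_\epsilon(x^\epsilon)\to f(t^0)$. ∎

**Four Factors.** We use the following case of Averkov's theorem [2, Theorem 2], which extends [9]. Let $C$ be a closed convex cone of quadratics that are nonnegative on a set with nonempty interior. Suppose that this set has arbitrarily large finite subsets in which every two points are exactly the zeros, within the subset, of some member of $C$. Then $C$ is not 2-representable.

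For $n=4$, take any compatible $O\subseteq\mathbb R^2$, and choose points on an increasing strictly convex arc in $O$. The line through two of them has positive slope and misses the others. The square of its equation belongs to $C(O)$. Lemma 4 now gives:

**Lemma 5** *For any box and any $c\in(\bar\ell,\bar u)$, $\operatorname{conv}S_4(c)$ is not SOC representable.*

**Nine Factors.** We use a copositive form from Shaked-Monderer's study of sparsity patterns [19]:

$$h=\sum_{i=0}^4v_i^2-2v_1v_2+2v_2v_3-2v_3v_4+2v_0(v_1-v_2-v_3+v_4).$$

It is nonnegative on $\mathbb R^5_+$. To see this, use the first identity below for $v_2\ge v_1$ and the second for $v_1\ge v_2$:

$$\begin{aligned}h&=(v_0+v_1-v_2-v_3+v_4)^2+2v_1v_3+2v_4(v_2-v_1)\\&=(v_1-v_2)^2+(v_0-v_3+v_4)^2+2v_0(v_1-v_2)+2v_2v_3.\end{aligned}$$

The first step of the next proof follows the argument for the Horn form in [6, Example 3.4].

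**Lemma 6** *For no integer $D\ge1$ is $h(1,v_1,\dots,v_4)$ a sum of squares of polynomials in the $v_i^{1/D}$.*

*Proof.* Otherwise, homogenizing gives $h=\sum_jg_j^2$, with each $g_j$ homogeneous of degree one in $v$. On $v_3=v_4=0$ we have $h=(v_0+v_1-v_2)^2$, and on $v_1=v_2=0$ we have $h=(v_0-v_3+v_4)^2$. As polynomials in the $v_i^{1/D}$, these two linear forms are irreducible and have Zariski dense real zeros. So $g_j$ restricts to a multiple of each, and both multiples equal its coefficient $\kappa_j$ of $v_0$.

On $v_0=v_3=0$, therefore, $h=(v_1-v_2)^2+v_4^2$ and

$$g_j=\kappa_j(v_1-v_2+v_4)+\sum_{0<\alpha<1}v_4^\alpha\,g_{j\alpha}(v_1,v_2).$$

At $v_1=v_2=1$ we have $|g_j|\le v_4$, which forces $g_{j\alpha}(1,1)=0$. At $(v_1,v_2,v_4)=(1,1+\tau,\tau)$, it follows that $g_j=o(\tau)$ as $\tau\downarrow0$. But there $h=2\tau^2$, a contradiction. ∎

Bodirsky, Kummer and Thom establish the following in the proof of [6, Proposition 3.11]. Let $p$ be a polynomial that is not a sum of squares of polynomials in the $v_i^{1/D}$ for any $D$. Then there are a real closed field containing $\mathbb R$, positive elements $\omega_i$ of it, and a map of the field with two properties. It preserves every real linear matrix inequality. Applied to coefficients, it sends $p(\omega_1v_1,\omega_2v_2,\dots)$ to a polynomial that is negative at a positive point.

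By Tarski's principle, therefore, no semidefinite representable set of polynomials nonnegative on the positive orthant contains all positive rescalings $p(\omega_1v_1,\omega_2v_2,\dots)$ of $p$.

**Lemma 7** *For any box and any $c\in(\bar\ell,\bar u)$, $\operatorname{conv}S_9(c)$ is not semidefinite representable. The same holds for $S_8(c)$ on the unit box.*

*Proof.* For $n=9$, take a base point in which at most one pair is not two-sided. Then one of the two orthants $O=\pm(\mathbb R_+^2\times\mathbb R_-^2)$ is compatible with it. For $n=8$ and the unit box, $O=\mathbb R_-^2\times\mathbb R_+^2$ is compatible with $(c,1,\dots,1)$.

Change signs so that $v_i=|t_i|$ on $O$. Then $C(O)$ contains all positive rescalings of $h(1,v_1,\dots,v_4)$, since the three cross terms become nonpositive multiples of $t_it_{i+1}$. By Lemma 6 and the result just quoted, $C(O)$ is not semidefinite representable. Lemma 4 completes the proof. ∎

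## 4. Other Groupings of the Factors

A *grouping* is a rooted binary tree $\mathcal T$ with leaves $x_1,\dots,x_n$. Each internal node carries an auxiliary variable, equal to the product of its two children. Let $R_{\mathcal T}$ be the resulting set, with the same bounds on the factors and on their full product as before. The *height* of $\mathcal T$ is the largest depth of a leaf. The set $R_n$ comes from a tree of height $n-1$.

**Theorem 2** *Consider any nonnegative box as above, with at least one nontrivial bound on the product. If $\mathcal T$ has height at least $3$, then $\operatorname{conv}R_{\mathcal T}$ is not SOC representable. If it has height at least $8$, then $\operatorname{conv}R_{\mathcal T}$ is not semidefinite representable. In particular, these conclusions hold for every grouping when $n\ge5$ and $n\ge129$, respectively.*

*Proof.* Let $c$ be a nontrivial bound, and let $j=4$ or $j=9$, respectively. The top $j-1$ internal nodes of a longest path from the root split the leaves into $j$ subtrees, which are multiplied one after another. In each subtree, select a leaf with the largest ratio $u_i/\ell_i\le\infty$. Let $\ell'$ and $u'$ be the products of the lower and upper bounds of the selected leaves.

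We fix the other leaves at bounds so that their product $\Pi$ satisfies $\Pi\ell'<c<\Pi u'$. Start with all of them at their upper bounds, so that $c<\Pi u'$. While $\Pi\ell'\ge c$, move one more to its lower bound. This divides $\Pi$ by less than $u'/\ell'$, and so preserves $c<\Pi u'$. The process stops because $\bar\ell<c$.

These fixings, together with setting the full product to $c$, define a face of $\operatorname{conv}R_{\mathcal T}$. On it, every variable is constant, or is a positive multiple of a selected leaf or of a partial product of the selected leaves. The face is thus affinely isomorphic to $\operatorname{conv}S_j(c/\Pi)$, and Lemmas 5 and 7 apply. Finally, a binary tree of height $H$ has at most $2^H$ leaves. ∎

Theorem 1 follows from Theorem 2, Lemma 2, the known case $n=2$, and the second statement of Lemma 7.

## 5. Concluding Remarks

A single branching step on a product can turn the convex hull of its reformulation from a polytope into a set with no semidefinite description. For $n\ge9$ and a nontrivial bound, no level of a semidefinite hierarchy is exact for $R_n$, however small the box. By contrast, the projection $M_n$ studied in [4] always has an SOC representable hull. These results concern exact descriptions and do not limit the quality of approximate ones.

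For a nontrivial bound, two cases remain open. One is semidefinite representability of $\operatorname{conv}R_n$ for $4\le n\le8$, apart from $n=8$ on the unit box. The other is SOC representability for $(x_1x_2)(x_3x_4)$, the only grouping for which the results above do not decide it.

## REFERENCES

[1] K. M. Anstreicher, S. Burer, and K. Park. Convex hull representations for bounded products of variables. *Journal of Global Optimization*, 80, 2021.

[2] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019. arXiv:1806.08656.

[3] P. Belotti. Convex envelopes of bounded monomials on two-variable cones. arXiv:2308.12650.

[4] P. Belotti, A. J. Miller, and M. Namazifar. Linear inequalities for bounded products of variables. *SIAG/OPT Views-and-News*, 22(1):1–8, 2011.

[5] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

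[6] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[7] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 2015.

[8] S. S. Dey and A. Khajavirad. A second-order cone representable class of nonconvex quadratic programs. arXiv:2508.18435.

[9] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175, 2019.

[10] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. *Mathematical Programming*, 153, 2015.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 2013.

[12] A. Khajavirad. Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545.

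[13] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10, 1976.

[14] T. T. Nguyen, J.-P. P. Richard, and M. Tawarmalani. Deriving convex hulls through lifting and projection. *Mathematical Programming*, 169, 2018.

[15] H.-J. Oh and B. Yang. On the convexification of a bilinearly constrained set with a common variable. arXiv:2610.16116.

[16] H. S. Ryoo and N. V. Sahinidis. Analysis of bounds for multilinear functions. *Journal of Global Optimization*, 19, 2001.

[17] A. Santana and S. S. Dey. The convex hull of a quadratic constraint over a polytope. arXiv:1812.10160.

[18] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

[19] N. Shaked-Monderer. SPN graphs: when copositive = SPN. *Linear Algebra and its Applications*, 509, 2016.
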